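# One affinely acting node can reverse all but two edges of an additive Gaussian noise model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the nonlinearity assumption of the SCORE algorithm of Rolland et al. can be relaxed. We consider additive Gaussian noise models with $C^2$ links on $d$ nodes. An edge is *affine* if the link is affine in that parent, with a slope that may depend on the other parents. For every $d\ge5$, we construct two models on complete DAGs that have the same distribution and orient all but two edges in opposite directions, although in each model all affine edges leave a single node. We also prove that with at most $k$ affine edges, $2\le k\le d-2$, the causal order of an equivalent model violates at most $kd-\binom{k+1}{2}-1$ edges, and that this bound is attained. Both results rest on an explicit description of all distributions that follow such a model in two given orders.

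## 1 Introduction

We study how much of a causal order is determined by observational data when each variable is a function of its parents plus independent Gaussian noise. If all links are linear, every order fits the data. If every link is nonlinear in every parent, the graph is identifiable [2].

Rolland et al. [1] turned the second fact into an algorithm, SCORE. They showed that the leaves are exactly the nodes whose diagonal entry in the Jacobian of the score $\nabla\log p$ is constant, so that an order can be built by removing leaves one at a time. Their argument assumes nonlinearity on every edge. One may hope that a few exceptions only leave a few orientations undecided. However, each step relies on the previous ones: once a non-leaf has been removed, the remaining variables need not follow the original kind of model.

The most complete results between the two extremes are due to Rothenhäusler, Ernest and Bühlmann [3]. They treat *separable* links, meaning sums of univariate functions. Under faithfulness, equivalent separable models are connected by reversals of single linear edges, and a nonlinear edge between consecutive nodes of a complete DAG is never reversed. The model of [1] allows interactions between parents. We show that both conclusions then fail.

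Our approach describes a distribution through conditional correlations that vary with the conditioning variables. The noise variances in one order are products along the columns of a matrix, and those in the other order are products along its rows. The entries can vary while all these products stay constant, and this variation makes the links nonlinear in both directions.

Our contributions, all for Gaussian noise and $C^2$ links, are the following:

- We parametrize all distributions that follow an additive noise model in two given orders, without assuming separability or faithfulness (Theorem 1).
- We show that exempting one node from the nonlinearity assumption allows $d-4$ nodes to be reordered arbitrarily, and all but two edges to be reversed, even under faithfulness (Theorem 2).
- We find the exact worst-case number of edges that an equivalent order violates when $k\le d-2$ edges are affine (Theorem 3). With exact scores, a modified leaf test exceeds this number by at most one. SCORE can instead violate every edge when $k=2$, if one tie is broken badly (Proposition 2).
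- We derive a finite-sample lower bound for models that satisfy all assumptions of [1] and in which one node acts almost affinely (Proposition 1).

## 2 Preliminaries

### 2.1 Additive Gaussian noise models with affine edges

Throughout, a *model* on $[d]=\{1,\dots,d\}$ is a system

$$X_j=f_j(X_{\mathrm{pa}(j)})+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,\sigma_j^2),\quad \sigma_j>0, \tag{1}$$

with independent noises, $C^2$ links and an acyclic graph $G$. The graph contains $i\to j$ exactly when $f_j$ depends on $x_i$. The edge is *affine* if $\partial_i^2f_j\equiv0$, and *nonlinear* otherwise. The assumption of [1] is that no edge is affine. We label the nodes so that $(1,\dots,d)$ is a topological order of $G$.

An order $\pi=(\pi_1,\dots,\pi_d)$ is *valid* for a density $p$ if it is a topological order of some model generating $p$. That model is unique, since its links are the conditional means given the preceding variables. As in [1], the error $D_{top}(\pi,G)$ is the number of edges $i\to j$ of $G$ that $\pi$ *violates*, meaning that $j$ comes before $i$.

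We write $\mathcal N(x;m,v)$ for the Gaussian density and $p_S$ for the marginal of $p$ on $S\subseteq[d]$. Taking the noises of the nodes outside $S$ as integration variables expresses $p_S(x_S)$ as an expectation of $\prod_{j\in S}\mathcal N(x_j;f_j,\sigma_j^2)$. Hence $p_S$ is bounded, positive and continuous, and conditional densities are defined at every point.

### 2.2 Leaf removal via the score

When $p_S$ is $C^2$, the diagonal entries of its score's Jacobian are

$$H^S_j=\partial_j^2\log p_S,\qquad j\in S.$$

SCORE starts from $S=[d]$, repeatedly removes a node minimizing $\mathrm{Var}[H_j^S(X_S)]$, and returns the nodes in the reverse order of removal. In a model without affine edges, this variance vanishes exactly at the leaves [1, Lemma 1]. We always run SCORE with exact variances. By positivity and continuity, a variance is zero if and only if $H_j^S$ is constant.

## 3 Causal discovery in the presence of affine edges

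We first identify edges that no valid order can violate. We then describe all distributions with two valid orders, and use this description to build extremal examples.

### 3.1 Deduce part of the causal order from the score

Removing a non-leaf can make the conditional variances of its children depend on other variables. We therefore begin with Gaussian factors of varying variance.

**Lemma 1.** *Let $w$, $m$ and $v>0$ be $C^2$ functions on $\mathbb R^n$. Suppose that, for each $y$,*

$$\frac{\partial^2}{\partial y_i^2}\left[w(y)+\frac{(z-m(y))^2}{2v(y)}\right]$$

*is bounded above as a function of $z\in\mathbb R$. Then $v$ does not depend on $y_i$, and $m$ is affine in $y_i$.*

*Proof.* The expression equals $\frac12z^2\,\partial_i^2(1/v)-z\,\partial_i^2(m/v)$ plus a term free of $z$. Hence $\partial_i^2(1/v)\le0$ everywhere. A positive concave function on $\mathbb R$ is constant, so $v$ does not depend on $y_i$. The expression is now affine in $z$, so its slope $-\partial_i^2m/v$ must vanish. ∎

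Call a density on $\mathbb R^S$ *recursive* if

$$q(x)=\prod_{t\in S}\mathcal N(x_t;m_t,v_t),$$

where $m_t$ and $v_t$ are $C^2$ functions of $(x_l)_{l\in S,\,l<t}$ and $\inf v_t>0$. Call a node $i$ *removable* if $\partial_i^2\log q$ is bounded below.

**Lemma 2.** *Let $q$ be recursive. Then the largest node of $S$ is removable. Moreover, for any removable node $i$:*

*(i) For each $t>i$ we have $m_t=a_tx_i+b_t$, and $a_t,b_t,v_t$ do not depend on $x_i$.*

*(ii) The marginal on $S\setminus\{i\}$ is recursive. The factors with $t<i$, and those with $a_t\equiv0$, are unchanged.*

*Proof.* For the largest node $t$, we have $\partial_t^2\log q=-1/v_t$, which is bounded below.

(i) Let $U_t=-\log\mathcal N(x_t;m_t,v_t)$. We use downward induction on $t$. If the claim holds for all $u>t$, then $\partial_i^2U_u=a_u^2/v_u\ge0$ for these $u$. Thus $\partial_i^2\sum_{u\le t}U_u\le-\partial_i^2\log q$ is bounded above. Lemma 1 with $z=x_t$ gives the claim for $t$.

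(ii) The factors with $t<i$ are unaffected by integrating out $x_i$. For $t>i$, part (i) shows that $\sum_{u<t}U_u$ is quadratic in $x_i$ with positive leading coefficient. Given the other variables before $t$, the variable $X_i$ therefore has a law $\mathcal N(\xi_t,\omega_t)$ with $C^2$ parameters. Given the same variables, $X_t$ has law $\mathcal N(a_t\xi_t+b_t,\ v_t+a_t^2\omega_t)$. ∎

This suggests replacing the variance test by a one-sided bound.

> **Algorithm 1: Order search with a one-sided leaf test**
>
> Initialize $S=[d]$ and $\pi=[\,]$. While $S\neq\emptyset$:
> 1. Choose any $i\in S$ with $\inf_x H_i^S(x)>-\infty$.
> 2. Set $\pi\leftarrow[i,\pi]$ and $S\leftarrow S\setminus\{i\}$.

**Lemma 3.** *Let $K$ be the set of nodes of a model that have an incoming affine edge. Algorithm 1 can always continue, and every valid order is a possible output. No output violates an edge into a node outside $K$. In particular, every output satisfies*

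$$D_{top}(\pi,G)\le\sum_{j\in K}|\mathrm{pa}(j)|. \tag{2}$$

*Proof.* By Lemma 2, every marginal encountered is recursive and has a removable node. If $\pi$ is valid, then $H_{\pi_b}^{\{\pi_1,\dots,\pi_b\}}$ is constant for each $b$, so $\pi$ is a possible output.

Let $t\notin K$. Suppose that $t$ is still present with its original factor, and that a node $i\ne t$ is removed. If $i<t$, then $f_t$ is affine in $x_i$ by Lemma 2(i), so it does not depend on $x_i$. Thus $i$ is not a parent of $t$, which is also true if $i>t$. By Lemma 2(ii), the factor of $t$ is unchanged. By induction, $t$ is removed before all its parents. ∎

**Discussion:** A node that is nonlinear in all its parents keeps them ahead of it, whatever the other links are. Lemma 3 gives no such protection to a node with even one affine parent. We will see that all incoming edges of such a node can be reversed.

### 3.2 Characterization of the distributions with two valid orders

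Fix a second order $\pi$, and write $i\prec j$ when $i$ precedes $j$ in $\pi$. Define the set of *inversions* and the conditioning sets

$$I=\{(i,j):i<j,\ j\prec i\},\qquad C(i,j)=\{l:l<j,\ l\prec i\}.$$

In particular, $C(j,j)$ consists of the nodes that precede $j$ in both orders. A *parameter system* consists of the following $C^2$ functions:

- for each node $j$, a mean $\mu_j$ and a variance $\nu_j>0$, which are functions of $x_{C(j,j)}$;
- for each $(i,j)\in I$, a correlation $\rho_{ij}\in(-1,1)$, which is a function of $x_{C(i,j)}$.

The system is *balanced* if the following $2d$ functions are constant:

$$\boxed{\ \sigma_j^2=\nu_j\prod_{i:(i,j)\in I}(1-\rho_{ij}^2),\qquad \tau_i^2=\nu_i\prod_{j:(i,j)\in I}(1-\rho_{ij}^2).\ } \tag{3}$$

**Theorem 1.**

*(i) For each balanced system there is exactly one distribution such that:*

- *(A) given $X_{C(j,j)}$, each $X_j$ has law $\mathcal N(\mu_j,\nu_j)$;*
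- *(B) given $X_{C(i,j)}$, each pair $(X_i,X_j)$ with $(i,j)\in I$ is jointly Gaussian with correlation $\rho_{ij}$.*

*Both $(1,\dots,d)$ and $\pi$ are valid for it, with noise variances $\sigma_j^2$ and $\tau_i^2$ respectively.*

*(ii) Its links in the order $(1,\dots,d)$ have the form*

$$f_t=\mu_t+\sum_{l<t}\beta_{tl}\,(x_l-\mu_l), \tag{4}$$

*where the $\beta_{tl}$ are smooth functions of the values of the $\nu_j$ and $\rho_{ij}$ alone. For $r=\pi_d$ and $t\ge r$,*

$$-1/H_r^{[t]}=\nu_r\prod_{r<j\le t}(1-\rho_{rj}^2). \tag{5}$$

*(iii) Every distribution for which both orders are valid arises from a balanced system.*

*Proof.* For $0\le a,b\le d$, let $S(a,b)=[a]\cap\{\pi_1,\dots,\pi_b\}$. At a *cell* $(a,b)$ with $a,b\ge1$, write $j=a$, $i=\pi_b$, $S=S(a,b)$ and $C=C(i,j)$. Then

$$S(a-1,b)=S\setminus\{j\},\qquad S(a,b-1)=S\setminus\{i\},\qquad S(a-1,b-1)=C.$$

We call the cell a *node cell* if $i=j$, and an *inversion cell* if $(i,j)\in I$. In every other cell, at least one of $i,j$ lies outside $S$.

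(i) By induction on $a+b$, we construct positive $C^2$ densities $q_{a,b}$ on $\mathbb R^{S(a,b)}$ with two properties. First, $q_{a-1,b}$ and $q_{a,b-1}$ are marginals of $q_{a,b}$. Second, each of $X_i,X_j$ whose index lies in $S$ is Gaussian given the other variables in $S$. We start with $q_{0,b}=q_{a,0}=1$.

- In a node cell, put $q_{a,b}=q_{a-1,b-1}\,\mathcal N(x_j;\mu_j,\nu_j)$.
- In an inversion cell, $q_{a-1,b}$ and $q_{a,b-1}$ share the marginal $q_{a-1,b-1}$. By induction, they give conditional laws $\mathcal N(m_i,v_i)$ and $\mathcal N(m_j,v_j)$ for $X_i$ and $X_j$ given $X_C$. Multiply $q_{a-1,b-1}$ by the bivariate Gaussian density with these margins and correlation $\rho_{ij}(x_C)$.
- Otherwise, put $q_{a,b}=q_{a,b-1}$ if $i\notin S$, and $q_{a,b}=q_{a-1,b}$ if $j\notin S$. If both apply, both densities equal $q_{a-1,b-1}$.

Each case preserves the two properties. The density $p=q_{d,d}$ satisfies (A) and (B). These conditions force every step, which proves uniqueness.

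In an inversion cell, adding $X_i$ to the conditioning set of $X_j$ changes its residual and variance as follows:

$$x_j-m_j\ \mapsto\ (x_j-m_j)-\rho_{ij}\sqrt{v_j/v_i}\,(x_i-m_i),\qquad v_j\ \mapsto\ v_j(1-\rho_{ij}^2). \tag{6}$$

The same holds with $i$ and $j$ exchanged. Fix $a=j$ and let $b$ increase from the node cell to $d$. The conditional variance of $X_j$ starts at $\nu_j$ and gains one factor for each inversion $(i,j)$. Since $S(j,d)=[j]$, the variable $X_j$ is Gaussian given $X_1,\dots,X_{j-1}$, with a $C^2$ mean and the constant variance $\sigma_j^2$. Hence $(1,\dots,d)$ is valid. Fixing $b$ and increasing $a$ proves the claim for $\pi$.

(ii) By (6) and induction, each residual at a cell is a linear combination of the functions $x_l-\mu_l$, $l\in S$. Its own node has coefficient one, and the other coefficients are smooth functions of the values of the $\nu$'s and $\rho$'s. At the cell $(t,d)$ this gives (4). Following the variance of $X_r$ from the cell $(r,d)$ to the cell $(t,d)$ gives (5).

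(iii) Suppose that both orders are valid for $p$, with noise variances $\sigma_j^2$ and $\tau_i^2$. Consider two statements about a cell:

- $F(a,b)$: if $j\in S$, then $X_j$ is Gaussian given $X_{S\setminus\{j\}}$, with $C^2$ parameters and variance at least $\sigma_j^2$.
- $F'(a,b)$: if $i\in S$, then $X_i$ is Gaussian given $X_{S\setminus\{i\}}$, with $C^2$ parameters and variance at least $\tau_i^2$.

Validity gives all $F(a,d)$ and all $F'(d,b)$. We visit the cells by decreasing $a+b$ and show that $F(a,b)$ and $F'(a,b)$ imply $F(a,b-1)$ and $F'(a-1,b)$. Along the way each $p_{S(a,b)}$ is $C^2$, because it is obtained from $p$ by dividing out Gaussian conditionals already known to be $C^2$.

Outside inversion cells, each conclusion is either vacuous or identical to a hypothesis. In an inversion cell, $F(a,b)$ gives

$$-\log p_S=w+\frac{(x_j-m)^2}{2v},$$

where $w,m,v$ are $C^2$ functions of $(x_C,x_i)$. By $F'(a,b)$, this expression is quadratic in $x_i$, with second derivative at most $\tau_i^{-2}$. Lemma 1 shows that $v$ is free of $x_i$ and that $m$ is affine in $x_i$. Then $w$ is also a polynomial of degree at most two in $x_i$.

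Consequently $-\log p_S$ has total degree two in $(x_i,x_j)$. Since $p_C(x_C)$ is finite for every $x_C$, the pair is a nondegenerate Gaussian given $X_C$. The coefficients of the quadratic are linear combinations of finitely many of its values, so the conditional means, variances and correlation are $C^2$ in $x_C$. For a Gaussian pair, dropping one coordinate from the conditioning set cannot decrease the variance of the other. This proves $F(a,b-1)$ and $F'(a-1,b)$.

The node cells now give (A), and the inversion cells give (B). By (6), the products in (3) equal the noise variances of the two models, so the system is balanced. ∎

**Discussion:** Suppose that the $\nu_j$ are constant. Put $\lambda_{ij}=-\log(1-\rho_{ij}^2)$ on $I$ and $\lambda_{ij}=0$ elsewhere. Condition (3) then says that the matrix $\lambda(x)$ has constant row and column sums. We may therefore add a function with alternating signs at the four corners of a rectangle in $I$, provided that its arguments lie in all four conditioning sets.

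### 3.3 Construction of models with one affinely acting node

Fix $2\le r\le d-2$, let $M=\{r+1,\dots,d-2\}$, which may be empty, and take

$$\pi=(d-1,\ d,\ \text{any arrangement of }M,\ 1,\dots,r). \tag{7}$$

We start from the centered Gaussian law with unit variances and all correlations equal to $1/2$. Its partial correlations given $n$ variables equal $1/(n+2)$. Every order is valid for this law. Its balanced system has linear means $\mu_j^0$, constant variances $\nu_j$, and constants $\lambda^0_{ij}>0$ on $I$.

For $u\in M$, let $u^*\in M\cup\{1\}$ be the node immediately after $u$ in $\pi$. With $e_1,\dots,e_d$ the standard basis, define

$$R_u=(e_r-e_1)(e_{u+1}-e_d)^T+(e_{u^*}-e_r)(e_d-e_{d-1})^T.$$

All row and column sums of $R_u$ vanish. Every position $(i,j)$ in either term is an inversion with $u<j$ and $u\prec i$, so that $u\in C(i,j)$.

For $0<\eta<\min_I\lambda_{ij}^0/(2d)$, set

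$$\lambda(x)=\lambda^0+\eta\sum_{u\in M}\sin(x_u)\,R_u,\qquad \rho_{ij}=\sqrt{1-e^{-\lambda_{ij}}}, \tag{8}$$

$$\mu_t=\mu_t^0+\eta\sum_{l<t}\sin\big((t-1)x_l\big)\quad(t\le r),\qquad \mu_d=\mu_d^0+\eta\sin x_{d-1}. \tag{9}$$

All other means and all variances are unchanged. The entries of $R_u$ have absolute value at most two, so $\lambda_{ij}>0$ on $I$. We have $C(t,t)=[t-1]$ for $t\le r$, and $C(d,d)=\{d-1\}$. Hence (8) and (9) define a balanced system.

We also allow $r=d-1\ge2$. In that case we take $\pi=(d,1,\dots,d-1)$ and $M=\emptyset$, and we leave $\mu_d$ unchanged.

**Lemma 4.** *For this distribution, the model in the order $(1,\dots,d)$ has smooth links and a complete graph. Its affine edges are exactly the $d-r$ edges leaving $r$.*

*Proof.* The links are given by (4), where the $\beta_{tl}$ are smooth functions of $x_M$ only. We examine the edges according to their source.

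*Source $r$.* No $\mu_l$ depends on $x_r$, since $r$ is last in $\pi$. For $t>r$, the link $f_t$ is thus affine in $x_r$, with slope $\beta_{tr}$. Put $\Lambda_t=\sum_{r<j\le t}\lambda_{rj}$, with $\Lambda_r=0$. Computing $H_r^{[t]}$ once from (1) and once from (5) gives

$$-H_r^{[t]}=\frac1{\sigma_r^2}+\sum_{r<j\le t}\frac{\beta_{jr}^2}{\sigma_j^2}=\frac{e^{\Lambda_t}}{\nu_r}. \tag{10}$$

Subtracting consecutive identities yields

$$\beta_{tr}^2=\frac{\sigma_t^2}{\nu_r}\left(e^{\Lambda_t}-e^{\Lambda_{t-1}}\right)>0. \tag{11}$$

So each edge $r\to t$ is present, and its slope is bounded.

*Source $u\in M$.* Row $r$ of $R_u$ is $(e_{u+1}+e_{d-1}-2e_d)^T$. The coefficient $\kappa_t$ of $\eta\sin x_u$ in $\Lambda_t$ therefore satisfies

$$\kappa_t>0\ \text{ for }u<t<d,\qquad \kappa_t=0\ \text{ otherwise}. \tag{12}$$

Fix $t>u$ and all coordinates except $x_u$. As a function of $z=\sin x_u$, the right side of (11) has the form $Ae^{\eta\kappa_tz}-Be^{\eta\kappa_{t-1}z}$ with $A>B>0$. By (12), $\kappa_t$ and $\kappa_{t-1}$ are not both zero, so this function is not constant on $[-1,1]$. If $f_t$ were affine in $x_u$, then $\beta_{tr}=\partial_rf_t$ would be affine and bounded in $x_u$, hence constant in $x_u$. Thus $u\to t$ is a nonlinear edge.

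*Source $u<r$.* If $u<t\le r$, then $f_t=\mu_t$ by (A), and this is nonlinear in $x_u$. If $t>r$, then (4) and (9) give

$$\partial_u^2f_t=\eta\sum_{u<l\le r}\beta_{tl}\,(l-1)^2\sin\big((l-1)x_u\big).$$

The sines are linearly independent, their coefficients are free of $x_u$, and $\beta_{tr}\ne0$. The sum is therefore not identically zero.

*Source $d-1$, when $r\le d-2$.* Equations (4) and (9) give $\partial_{d-1}^2f_d=-\eta\sin x_{d-1}$. ∎

For $r=2$, the construction treats the two orders symmetrically.

**Theorem 2.** *Let $d\ge5$ and $\pi=(d-1,\ d,\ \text{any arrangement of }\{3,\dots,d-2\},\ 1,\ 2)$. There is a distribution with the following properties.*

*(i) It is generated by two models with smooth links, whose graphs $G$ and $G'$ are the complete DAGs of the orders $(1,\dots,d)$ and $\pi$. The affine edges of $G$ are those leaving node $2$. The affine edges of $G'$ are those leaving node $d$.*

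*(ii) No two variables are independent given any set of other variables. The distribution is thus faithful to both graphs.*

*(iii) SCORE meets a tie between $d$ and $2$ in its first step, and no other tie until three nodes remain. According to its first choice, it returns $(1,\dots,d)$ or $\pi$, up to a permutation of the first three entries. Every valid order has one of these two forms.*

*For the decreasing arrangement, $G'$ reverses every edge of $G$ except $1\to2$ and $(d-1)\to d$.*

*Proof.* (i) Take $r=2$. Theorem 1 shows that both orders are valid, and Lemma 4 describes $G$. Exchanging the two orders transposes $\lambda$ and exchanges the roles $1\leftrightarrow d-1$, $2\leftrightarrow d$ and $u+1\leftrightarrow u^*$. This swaps the two terms of $R_u$, and it swaps the perturbations of $\mu_2$ and $\mu_d$. The initial Gaussian law is exchangeable. After relabelling the nodes by their rank in $\pi$, we thus have another instance of the construction, and Lemma 4 describes $G'$.

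(ii) As $\eta\to0$, the density converges pointwise to the initial Gaussian density, by (3) and (4). By Scheffé's lemma, all marginals converge in $L^1$. Suppose that $p_{S\cup\{i,j\}}\,p_S=p_{S\cup\{i\}}\,p_{S\cup\{j\}}$ along a sequence $\eta\to0$. Along a subsequence the four marginals converge almost everywhere, so the identity holds for the Gaussian limit. This is impossible, since its partial correlations are nonzero. There are finitely many triples $(i,j,S)$, so (ii) holds for all small $\eta>0$.

(iii) A node $j$ with constant $H_j^{[t]}$ is removable. By Lemma 2(i), all its outgoing edges within $[t]$ are affine, so $j\in\{2,t\}$. The function $H_t^{[t]}$ is always constant. By (10) and (12), $H_2^{[t]}$ is constant for $t=d$, and depends on $x_3$ for $4\le t\le d-1$. Hence the first step removes $d$ or $2$. If it removes $d$, the next removals are necessarily $d-1,\dots,4$. The other branch follows by symmetry. Finally, every valid order is a possible output of SCORE, since it selects a zero variance at each step. ∎

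**Discussion:** Along either branch, SCORE finds a variance of exactly zero at every step, so nothing signals a wrong first choice. Interactions between parents are essential here. For separable links and a faithful complete graph with the same affine edges, [3, Theorem 2.2(a)] preserves each edge $t\to t+1$ with $t\neq2$. At most $2(d-2)$ edges can then be reversed, against $\binom d2-2$ above.

### 3.4 Extension to $k$ affine edges

**Theorem 3.** *Let $1\le k\le d-2$. Over all models on $d$ nodes with at most $k$ affine edges, and all orders $\pi$ valid for their distributions,*

$$\max D_{top}(\pi,G)=\begin{cases}d-1,&k=1,\\[2pt] kd-\binom{k+1}2-1,&k\ge2.\end{cases}$$

*On these models, every output of Algorithm 1 has $D_{top}\le kd-\binom{k+1}2$.*

*Proof.* For the lower bound, apply Lemma 4 with $r=d-k$ and with $M$ arranged in decreasing order. The graph is complete, so $D_{top}$ is the number of inversions. This number is $d-1$ for $k=1$. For $k\ge2$ it is $k(d-k)+\binom k2-1=kd-\binom{k+1}2-1$.

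For the upper bound, we have $|K|\le k$ and $|\mathrm{pa}(j)|\le j-1$. By Lemma 3, every output of Algorithm 1, and in particular every valid order, satisfies

$$D_{top}(\pi,G)\le(d-1)+\dots+(d-k)=kd-\binom{k+1}2.$$

It remains to exclude equality when $k\ge2$ and $\pi$ is valid. Equality forces $K=\{d-k+1,\dots,d\}$. Each node of $K$ then has exactly one incoming affine edge, has all smaller nodes as parents, and precedes all of them in $\pi$. In particular $\pi_1=d$, $\pi_2=d-1$ and $\pi_d\le d-2$. The node $\pi_d$ is removable, so $\pi_d\to d$ is affine by Lemma 2(i). We show that $(d-1)\to d$ is affine too, which is a contradiction.

Take the balanced system given by Theorem 1(iii). The sets $C(i,j)$ with $j\le d-1$ exclude $d-1$, and $C(d,d)$ is empty. So the only parameters that could depend on $x_{d-1}$ are the $\rho_{id}$. In the constant product $\tau_i^2$ of (3), all other factors are free of $x_{d-1}$. Hence $\rho_{id}^2$ is free of $x_{d-1}$, and by continuity so is $\rho_{id}$. By (4), $f_d$ is affine in $x_{d-1}$. ∎

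At $k=d-2\ge2$ the maximum equals $\binom d2-2$. The reversal in Theorem 2 is thus optimal for its number of affine edges.

## 4 Consequences for order estimation

### 4.1 Finite samples from fully nonlinear models

Fix $d\ge5$, and let $P,G,G'$ be given by Theorem 2 with the decreasing arrangement. In the first model, add $\delta\sin x_2$ to the link of each child of $2$. In the second, add $\delta\sin x_d$ to the link of each child of $d$. Call the resulting laws $P_\delta$ and $P'_\delta$. For $\delta>0$, neither model has an affine edge, so both satisfy the assumptions of [1].

**Proposition 1.** *There are constants $B,\gamma,\delta_0>0$, depending only on $P$, such that the following holds for $0<\delta\le\delta_0$.*

*(i) In each model, all but two of the $\binom d2$ non-leaf variances that SCORE evaluates along the true order are at least $\gamma$.*

*(ii) Every estimator $\hat\pi$ based on $n$ independent observations satisfies*

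$$\max\Big\{\mathbb E_{P_\delta}D_{top}(\hat\pi,G),\ \mathbb E_{P'_\delta}D_{top}(\hat\pi,G')\Big\}\ \ge\ \frac{1-\delta\sqrt{nB}}2\left[\binom d2-2\right].$$

*Proof.* (i) By the proof of Theorem 2(iii), under $P$ we have $\mathrm{Var}[H_j^{[t]}]>0$ for all $j<t$, except possibly for $j=2$ and $t\in\{3,d\}$. Write each variance as $\frac12\iint(H(x)-H(y))^2p(x)p(y)\,dx\,dy$. The integrand converges pointwise as $\delta\to0$, so Fatou's lemma gives a positive lower limit. The second model is treated in the same way.

(ii) We use the two-point method [14]. Let $B=\max\{\sum_j\sigma_j^{-2},\sum_i\tau_i^{-2}\}$. By the chain rule, $\mathrm{KL}(P_\delta\|P)$ and $\mathrm{KL}(P'_\delta\|P)$ are at most $B\delta^2/2$. By Pinsker's inequality and the triangle inequality, the two laws of the sample are within $\delta\sqrt{nB}$ in total variation. Any order violates one of two opposite edges, so

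$$D_{top}(\hat\pi,G)+D_{top}(\hat\pi,G')\ge\binom d2-2.$$

Integrating this inequality against the minimum of the two sample densities proves the claim. ∎

A uniformly random order has expected error $\frac12\binom d2$. When $n\delta^2\to0$, the worst-case error of any estimator improves on this by at most $1+o(1)$ edges, although all but two of SCORE's non-leaf variances stay bounded away from zero.

### 4.2 SCORE with two affine edges

The guarantee of Algorithm 1 does not extend to the variance test.

**Proposition 2.** *For every $d\ge4$ there is a model with $\binom{d-3}2+4$ edges, exactly two of them affine, on which SCORE violates every edge for one way of breaking its first tie. On the same model, Algorithm 1 violates at most four edges.*

*Proof.* Let $m=d-3$. With standard Gaussian noises, set $X_t=\sum_{u<t}\sin X_u+\epsilon_t$ for $t\le m$, and

$$X_{d-2}=\epsilon_{d-2},\qquad X_{d-1}=X_{d-2}\cos X_m+\epsilon_{d-1},\qquad X_d=X_{d-2}\sin X_m+\epsilon_d.$$

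The affine edges are the two edges leaving $d-2$, and (2) gives the claim about Algorithm 1. Since $H^{[d]}_{d-2}=-2$, SCORE may remove $d-2$ first.

For $1\le l\le m$, let $S_l=\{l,\dots,m,d-1,d\}$. Put $y_t=x_t-\sum_{l\le u<t}\sin x_u$ and $W=\sum_{u<l}\sin X_u$. Up to an additive constant,

$$\log p_{S_l}=-\frac12\sum_{t=l}^my_t^2+\psi\Big(\sum_{t=l}^my_t\Big)-\frac{x_{d-1}^2+x_d^2}2+\frac{(x_{d-1}\cos x_m+x_d\sin x_m)^2}4,$$

where $\psi(z)=\log\mathbb E\exp\big(zW-(m-l+1)W^2/2\big)$. Since $W$ is bounded, so are $\psi'$ and $\psi''$.

For $l\le j<m$, the entry $H_j^{S_l}$ equals $-\sin(x_j)\sum_{t=j+1}^my_t$ plus a bounded function. The entry $H_m^{S_l}$ is a nonzero quadratic form in $(x_{d-1},x_d)$ plus a bounded function. The last two entries are $-1+\frac12\cos^2x_m$ and $-1+\frac12\sin^2x_m$. None of these is constant, and $X$ has moments of all orders. Hence all their variances are finite and positive.

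Multiplying $X_j$ by $c_j>0$ preserves the graph and its affine edges. It divides the variances of node $j$ by $c_j^4$ and leaves those of the other nodes unchanged. Choose $c_m,c_{m-1},\dots,c_1$ successively, so large that $l$ is the unique minimizer in $S_l$. SCORE then removes $d-2,1,2,\dots,m$ in this order, which violates every edge. ∎

## 5 Related work

**Identifiability of additive noise models.** Identifiability under nonlinearity goes back to Hoyer et al. [4] for two variables and to Peters et al. [2] for graphs. The closest work to ours is [3], on separable links with Gaussian noise. It shows that the valid orders are exactly those respecting a fixed set of pairs (their Theorem 2.4). It also shows that faithful equivalent models are connected by covered linear edge reversals (their Theorem 2.2), in analogy with Chickering [5]. Neither statement extends to general links, because no adjacent transposition joins the two groups of orders in Theorem 2(iii).

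Figure 4 of [3] already reverses one nonlinear edge, by cancellation along two paths. We borrow that device for the edges leaving the nodes $u<r$. The edges leaving $M$ are reversed by a different mechanism, the varying correlations in (8).

**Causal ordering from the score.** Later work reduces the cost of SCORE [6, 7]. Other extensions admit linear links under additional identifying conditions on the noises and mechanisms [8, 9]. Theorems 2 and 3 describe what is lost without such conditions. Since they concern equal distributions, their examples apply to every observational method.

**Gaussian conditionals and vines.** Bivariate laws with two Gaussian conditionals were classified by Bhattacharyya [10]; see also [11]. The bivariate step in the proof of Theorem 1(iii) is a special case of that classification. Building a distribution from conditional correlations is the idea behind vines [12], and correlations that vary with the conditioning values give non-simplified vines [13]. For opposite orders, the construction in Theorem 1(i) is a Gaussian D-vine of this kind. Theorem 1 adds the grid for an arbitrary pair of orders, the balance condition, and the converse that no other distribution has two valid orders.

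## 6 Conclusion

In additive Gaussian noise models, the nonlinearity assumption of SCORE cannot in general be waived for even one node. Two faithful models with one affinely acting node each can share a distribution and disagree on all but two edges. A node that is nonlinear in all its parents still keeps them ahead of it, which leads to an exact worst-case error for $k\le d-2$ affine edges.

**Future work.** Our examples are dense and specially constructed, and we make no claim about how close typical models are to them. Algorithm 1 uses an infimum of exact derivatives, so a finite-sample version would need quantitative assumptions on the links. It also remains to determine which sets of three or more orders can be exactly the valid orders of one distribution.
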